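\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Integral control on nonlinear spaces:\\ sharp conditions for global convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives sharp convergence conditions for two integral controllers studied by Zhang, Ling and Sarlette. First, we consider PID control of a second-order system on a Lie group, with positive gains and $k_D-k_I$ larger than the anti-damping of the plant. We find the exact threshold on the slope of a state-dependent bias below which it is rejected for every potential with compact sublevel sets. Second, we consider a steering-controlled vehicle that must follow a circular motion while its velocity $v$ is misaligned by an unknown angle $\varphi$. When $k_I\geq k_P|v|$, the target is globally asymptotically stable if and only if $|\varphi|\leq\pi/2$ and its linearization has no eigenvalue with positive real part. For $0\leq\varphi\leq\pi/2$, all positive gains give almost global convergence. For $-\pi/2<\varphi<0$, all solutions are bounded if and only if $k_I>k_P|v|\sin^2(\varphi/2)$; at a fixed gain ratio, this inequality also decides global stability for small gains.
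\end{abstract}

\section{Introduction}

An integrator in the feedback loop removes the steady-state error caused by an unknown constant disturbance \cite{AM}. To use it on a nonlinear plant, one must know for which gains, and from which initial conditions, the steady state is reached.

On a Lie group, configuration errors cannot be summed, so one integrates the control command in the Lie algebra instead \cite{MB,ZSL,MMB}. Zhang, Ling and Sarlette \cite{ZLS} extended this approach in two ways. They showed that a state-dependent bias with bounded gradient is rejected for large enough gains \cite[Prop.~1]{ZLS}. They also designed a modified integrator for a steering-controlled vehicle with misaligned velocity, and proved local stability for small gains \cite[Prop.~4]{ZLS}. They later reported global stabilization of the vehicle by averaging, which is a small-gain method \cite{ZLS19} (our comparison with that paper rests on its abstract). On vector spaces and with linear PID feedback, exact gain regions for uncertain second-order plants have recently been obtained in \cite{Zhao,ZZG}. These correspond to a quadratic potential and do not cover the vehicle.

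We sharpen both results of \cite{ZLS}, keeping the controllers unchanged and all gains positive.\newline
$\bullet$ First, for $k_D>b+k_I$, where $b$ is the anti-damping of the plant, we compute a threshold $L^*$ on the slope of the bias. Below $L^*$, the bias is rejected for every potential with compact sublevel sets. Above $L^*$, some potential and bias produce a sustained oscillation. This holds on every connected Lie group, and $L^*$ depends on the group only through whether its dimension is one.\newline
$\bullet$ Second, we obtain global results for the vehicle without assuming small gains. The main one, Proposition 4, is a necessary and sufficient condition for global asymptotic stability when $k_I\geq k_P|v|$. For a misalignment $\varphi\in[0,\pi/2]$, all gains give almost global convergence. For $\varphi\in(-\pi/2,0)$, small gains alone do \emph{not} suffice: unless $k_I>k_P|v|\sin^2(\varphi/2)$, a whole half-space of initial states gives unbounded solutions.\\

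Section \ref{sec:bias} treats the state-dependent bias and applies the result to the pendulum. Section \ref{sec:car1} studies boundedness for the vehicle and gives a Lyapunov function. Section \ref{sec:car2} proves the global stability criteria. The cases that remain open are listed in Section \ref{sec:end}.

\section{State-dependent bias}\label{sec:bias}

Let $G$ be a connected Lie group of dimension $n\geq1$, with a left-invariant metric. Velocities and gradients are left-translated to the Lie algebra $\mathfrak g$. The plant and controller of \cite{ZLS} are
\begin{equation}\label{eq:pid}
\begin{aligned}
g^{-1}\dot g&=\xi, & \dot\xi&=b\,\xi+u+u_B(g),\\
u&=-k_P\grad\phi-k_D\xi+k_Iu_I,\qquad & \dot u_I&=-k_P\grad\phi-k_D\xi .
\end{aligned}
\end{equation}
A \emph{potential} $\phi$ is any smooth function on $G$ with compact sublevel sets. The bias $u_B:G\to\mathfrak g$ is smooth. Its \emph{slope} is the supremum of the operator norm of its derivative $M(g)$, defined by $\frac{d}{dt}u_B(g)=M(g)\xi$. Throughout this section,
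\begin{equation}\label{eq:standing}
k_P,k_I,k_D>0,\qquad h:=b+k_I,\qquad a:=k_D-h>0 .
\end{equation}
With the variable $x=k_I(u_I-\xi)+u_B(g)$ of \cite{ZSL,ZLS}, the closed loop becomes
\begin{equation}\label{eq:x}
\dot\xi=-k_P\grad\phi-a\xi+x,\qquad \dot x=-k_Ix+(M(g)-k_Ih)\,\xi .
\end{equation}

In the scalar linear case, with $k_P\phi=qg^2/2$ and $u_B=mg$, the characteristic polynomial is
\begin{equation}\label{eq:cubic}
s^3+(a+k_I)s^2+(q+k_Ik_D-m)s+k_Iq .
\end{equation}
For $q>0$ it is Hurwitz exactly when $aq+(a+k_I)(k_Ik_D-m)>0$. This suggests the threshold $k_Ik_D$. It is correct in dimension one, but can be too large in higher dimensions.

\subsection{Convergence on a Lie group}

Define
$$
L^*=\begin{cases}k_Ik_D&\text{if } n=1 \text{ or } h\leq a,\\[1mm]
2k_I\sqrt{ah}&\text{if } n\geq2 \text{ and } h>a .\end{cases}
$$

\noindent\textbf{Proposition 1:} \emph{Consider \eqref{eq:pid} under assumption \eqref{eq:standing}.}
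\begin{itemize}
\item[(i)] \emph{Let $L<L^*$. For every potential and every bias of slope at most $L$, all solutions converge to the set where $\grad\phi=0$, $\xi=0$ and $k_Iu_I=-u_B(g)$. If $\phi$ is a Morse function, its local minima give locally exponentially stable equilibria, and almost every solution converges to one of them.}
\item[(ii)] \emph{Let $L>L^*$. There are a potential and a bias of slope at most $L$ for which \eqref{eq:pid} has a periodic solution with $g$ non-constant.}
\end{itemize}

\noindent\emph{Proof of (i):} Suppose first $n\geq2$. We use the Lyapunov function of \cite{ZLS} with an optimized weight:
$$V=k_P\phi+\tfrac12|\xi|^2+\tfrac1{2\beta}|x|^2,\qquad \beta=k_I\max(a,h).$$
From \eqref{eq:x},
$$\dot V\leq-a|\xi|^2-\tfrac{k_I}{\beta}|x|^2+\tfrac{\beta-k_Ih+L}{\beta}\,|x|\,|\xi| .$$
This form is negative definite when $\beta-k_Ih+L<2\sqrt{ak_I\beta}$, which is the condition $L<L^*$.

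For $n=1$ we use monotonicity, in the manner of Zames and Falb \cite{ZF}. Lift $g$ to $\mathbb R$ and choose $\ell$ with $\max(0,L-k_Ih)<\ell<k_Ia$. The derivative of $N(g)=(k_Ih+\ell)g-u_B(g)$ then lies between two positive constants. Along a solution, split $x=x_1-x_2$ with
$$\dot x_1=-k_Ix_1+\ell\xi,\qquad \dot x_2=-k_Ix_2+\tfrac{d}{dt}N(g).$$
Define $\hat g$ by $N(\hat g)=N(g)-x_2$, so that $\frac{d}{dt}N(\hat g)=k_Ix_2$. Then
\begin{align*}
V&=k_P\phi+\tfrac12\xi^2+\tfrac1{2\ell}x_1^2+\int_{\hat g}^{g}\big(N(s)-N(\hat g)\big)\,ds\qquad\text{satisfies}\\
\dot V&=-a\xi^2+2x_1\xi-\tfrac{k_I}{\ell}x_1^2-k_Ix_2(g-\hat g).
\end{align*}
Both the integral and $x_2(g-\hat g)$ are at least a positive multiple of $x_2^2$. The form in $(\xi,x_1)$ is negative definite because $\ell<k_Ia$.

In both cases the solution stays in a compact set and $\xi,x$ are square integrable. By Barbalat's lemma $\xi,x\to0$. The limit set is invariant, so \eqref{eq:x} gives $\grad\phi=0$ on it.

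If $\phi$ is Morse, the equilibria are isolated and each solution converges to one of them. We claim that the linearization is Hurwitz at a local minimum, and has an eigenvalue with positive real part at any other critical point. For $n=1$ this follows from \eqref{eq:cubic}, which has a positive root when $q<0$. For $n\geq2$, the quadratic part $V_2$ of $V$ satisfies the same dissipation inequality along the linearized system. A periodic or constant solution of that system thus has $\xi=x=0$, and it vanishes since the Hessian is invertible. So there is no eigenvalue on the imaginary axis. At a minimum, $V_2$ is positive definite and the linearization is Hurwitz. Otherwise $V_2$ takes negative values, and a solution starting at such a value cannot tend to zero. This proves the claim. By the center-stable manifold theorem, each of the countably many unstable equilibria attracts only a null set.\\

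\noindent\emph{Proof of (ii):} If $n\geq2$, identify a plane of $\mathfrak g$ isometrically with $\mathbb C$ and let $\Pi$ be the orthogonal projection onto it. If $n=1$, let $\Pi$ be the identity and take $m$ real below. Fix $\ell_1\in(L^*,L)$. For $|m|\leq\ell_1$ set
$$u_B(\exp X)=\chi(|X|)\,m\,\Pi X$$
near the identity, and $u_B=0$ elsewhere. Here $\chi$ is a smooth cutoff equal to $1$ near $0$, with $0\leq\chi\leq1$ and $|(s\chi(s))'|\leq1$. The map $X\mapsto\chi(|X|)X$ is $1$-Lipschitz, so $u_B$ has slope at most $L$ if the support of $\chi$ is small enough.

For $n=1$, take $m=\ell_1$ and $k_P\phi=qg^2/2$ near the identity, with $q=(a+k_I)(m-k_Ik_D)/a>0$. The system is locally linear and \eqref{eq:cubic} has a pair of nonzero imaginary roots. This gives periodic solutions.

For $n\geq2$ we have $L^*=\inf_{\lambda>1}k_I(a\lambda+h/\lambda)>0$. Choose $\lambda>1$ with $\ell_0:=k_I(a\lambda+h/\lambda)<\ell_1$, and $\Omega>0$ with $|k_I+i\Omega|=k_I\lambda$. For $\ell\in[0,\ell_1]$ and small $\epsilon>0$, put
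$$m=\ell\,\frac{k_I+i\Omega}{k_I\lambda},\qquad g(t)=\exp(\epsilon Z(t)),\qquad Z(t)=e^{i\Omega t}.$$
This embedded closed curve has velocity $\xi=\epsilon\dot Z+O(\epsilon^2)$. Along it, the second equation of \eqref{eq:x} has a unique periodic solution, $x=\epsilon\frac{m-k_Ih}{k_I+i\Omega}\dot Z+O(\epsilon^2)$. The mean of $(x-a\xi)\cdot\xi$ over a period is therefore
$$\epsilon^2\Omega^2\Big(\re\frac{m-k_Ih}{k_I+i\Omega}-a\Big)+O(\epsilon^3)=\epsilon^2\Omega^2\,\frac{\ell-\ell_0}{k_I\lambda}+O(\epsilon^3).$$
For small $\epsilon$ it has opposite signs at $\ell=0$ and $\ell=\ell_1$. Fix an $\ell$ at which it vanishes.

Then $F=x-a\xi-\dot\xi$ satisfies $\oint F\cdot\xi\,dt=0$. Define $k_P\phi$ on the curve as a primitive of $F\cdot\xi$. Extend it to a tubular neighborhood with normal derivative equal to the normal part of $F$, and glue it to any potential away from the curve. Now $k_P\grad\phi=F$ on the curve, so the first equation of \eqref{eq:x} holds too.\hfill$\square$\\

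\emph{Nota Bene:} The threshold is sharp among conditions valid for every potential, which is the setting of \cite[Prop.~1]{ZLS}. A particular $\phi$ and $k_P$ may tolerate a larger slope. For quadratic potentials on $\mathbb R^n$ and a different uncertainty class, \cite{Zhao} already finds that quadratic Lyapunov functions are lossless when $n\geq2$.

\subsection{Example: nonlinear pendulum}

Take $\ddot\theta=b\dot\theta-w\sin\theta+u$ with $w>0$, and $\phi=\sin^2\frac{\theta-\theta_{\rm target}}2$. Gravity is a bias of slope $w$. By Proposition 1, any target angle is almost globally asymptotically stable for all positive gains with
$$k_D>b+k_I\qquad\text{and}\qquad k_Ik_D>w .$$
The tuning rule of \cite{ZLS} requires $k_I>w/2$, whereas here $k_I$ can be arbitrarily small. The constant $w$ cannot be lowered: if $k_Ik_D<w$, then \eqref{eq:cubic} with $m=w$ and $q=k_P/2$ shows that the upright target is unstable for small $k_P$.

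\section{The steering-controlled vehicle, 1:\newline boundedness and a Lyapunov function}\label{sec:car1}

The vehicle \cite{JK,SPL} has position $p\in\mathbb R^2$ and orientation $Q\in SO(2)$, with
$$\dot Q=\omega\,Q\,Q_{\pi/2},\qquad \dot p=Qv ,$$
where $Q_{\pi/2}$ is the rotation by $\pi/2$. The input is $\omega$. The velocity $v=|v|(\cos\varphi,\sin\varphi)\neq0$ is constant and unknown, with $\varphi\in(-\pi,\pi]$. The task is to circle a point $c_r$ at rate $\omega_0>0$. Written in terms of $c_r$, the controller of \cite{ZLS} is
$$\omega=\omega_0+\omega_P-k_I\omega_I,\qquad \dot\omega_I=\omega_P-k_I\omega_I,\qquad \omega_P=k_P\omega_0\,\mathbf e_1^TQ^T(p-c_r),$$
with $\mathbf e_1=(1,0)$ and $k_P,k_I>0$. Identify $\mathbb R^2$ with $\mathbb C$, with subscripts $1,2$ for real and imaginary parts, and set
$$r=k_PQ^T(c_r-p),\quad A=1-\frac{k_I\omega_I}{\omega_0},\quad \nu=\frac{k_Pv}{\omega_0},\quad \gamma=\frac{k_I}{\omega_0},\quad \alpha=\gamma+\nu_1 .$$
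From now on time is measured in units of $1/\omega_0$, and $\omega$ in units of $\omega_0$. The closed loop is
\begin{equation}\label{eq:car}
\dot r=-i\omega r-\nu,\qquad \dot A=\gamma(1-\omega),\qquad \omega=A-r_1 ,
\end{equation}
and consequently
\begin{equation}\label{eq:om}
\dot\omega=\alpha-(r_2+\gamma)\,\omega .
\end{equation}
The distance $R=|r|$ satisfies $|\dot R|\leq|\nu|$, and $\dot A=\gamma(1+r_1-A)$. Hence solutions exist for all times and grow at most linearly as $t\to+\infty$.\\

\noindent\textbf{Definition 1:} \emph{The \emph{target} is the unique equilibrium $r=i\nu$, $A=1-\nu_2$ of \eqref{eq:car}, at which the vehicle circles $c_r$ at the required rate. Stability and convergence refer to this equilibrium. ``Bounded'' means bounded for $t\geq0$, unless stated otherwise.}\\

Two conditions will appear:
\begin{align}
k_I&>k_P|v|\sin^2(\varphi/2), &&\text{i.e. }\ \mu:=\gamma-\tfrac12(|\nu|-\nu_1)>0; \tag{B}\\
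\omega_0\cos\varphi&+(k_I+k_P|v|\cos\varphi)\sin\varphi\geq0, &&\text{i.e. }\ \nu_1+\alpha\nu_2\geq0. \tag{H}
\end{align}
Condition (B) implies $\alpha>0$. Condition (H) is the non-strict Routh--Hurwitz inequality for the characteristic polynomial $s^3+\alpha s^2+(1+\nu_2)s+\gamma$ at the target. The roots satisfy $\nu_1+\alpha\nu_2=-(s_1+s_2)(s_1+s_3)(s_2+s_3)$. So if (H) fails, one of them has positive real part and the target is unstable.

\subsection{Bounded and unbounded motion}

\noindent\textbf{Lemma 1:} \emph{Assume {\rm(B)}. There is a constant $C$, depending only on $\nu/\gamma$, such that every solution satisfies, for all large $t$,
\begin{equation}\label{eq:bounds}
\omega>0,\qquad -C\gamma\leq A-R\leq C,\qquad\text{and, if }\nu_1>0,\quad R\leq C(1+\gamma).
\end{equation}
A solution bounded on all of $\mathbb R$ satisfies \eqref{eq:bounds} at all times. If $\nu_1<0$, some solution is unbounded.}\\

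\noindent\emph{Proof:} All constants $C,C_0,C_1$ below depend only on $\nu/\gamma$. Write $D=A-R$ and, where $R>0$, $r=Re^{i\sigma}$. Then
$$\dot R=-|\nu|\cos(\sigma-\varphi),\qquad |\dot\sigma+\omega|\leq|\nu|/R,\qquad \omega-D=R(1-\cos\sigma).$$
Using $A=R\cos\sigma+\omega$ and $2\cos\sigma\cos(\sigma-\varphi)\geq\cos\varphi-1$, we get
\begin{equation}\label{eq:AR}
R\,\tfrac{d}{dt}(A/R)=\gamma-\dot R\cos\sigma-\omega(\gamma+\dot R/R)\;\geq\;\mu-\omega(\gamma+\dot R/R).
\end{equation}

\emph{Sign of $\omega$.} By \eqref{eq:om}, once $\omega\geq0$ it is positive at all later times. Suppose $\omega<0$ for all $t\geq0$. Then $R>A\to\infty$, and \eqref{eq:AR} gives $\frac d{dt}(A/R)\geq\mu/R$ for large $t$. Since $\int^\infty dt/R=\infty$, this contradicts $A/R<1$. For a solution bounded on $\mathbb R$, $\omega(t_0)\leq0$ is impossible, as it gives $\dot A\geq\gamma$ on $(-\infty,t_0]$.

\emph{Bounds on $D$.} Since $\omega\geq D$, we have $\dot D\leq\gamma(1-D)+|\nu|$ almost everywhere. So the bound $D\leq2+|\nu|/\gamma$ is reached in finite time and then persists. It always holds on a solution bounded on $\mathbb R$.

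For the lower bound, let $R_0=C_0\gamma$ with $C_0\geq\max(4\pi,|\nu|/\gamma)$, and let
$$\mathcal L=\{\omega>0,\ D<0,\ R>R_0\}.$$
In $\mathcal L$ we have $\cos\sigma<1$, so we can take $\sigma\in(0,2\pi)$. Also $-R<A<R$, so $\Psi=(A-2\gamma\sigma)/R$ lies in $(-2,1)$. By \eqref{eq:AR},
$$R\dot\Psi\;\geq\;\mu-2\gamma(\omega+\dot\sigma)-4\pi\gamma|\nu|/R\;\geq\;\mu-(2+4\pi)|\nu|/C_0\;\geq\;\mu/2$$
for $C_0$ large enough. Hence every stay in $\mathcal L$ ends, and on a solution bounded on $\mathbb R$ every stay also has a beginning.

Outside $\mathcal L$, the inequality $\omega>0$ implies $D\geq-2R_0$. Consider a stay in $\mathcal L$ entered from such a state, at distance $R_1\geq R_0$. At entry, and hence throughout the stay,
$$0<1-\Psi\leq(2R_0+4\pi\gamma)/R_1\leq3R_0/R_1\leq3 .$$
Thus $\int dt/R\leq6/\mu$ over the stay, and $R\leq R_1e^{6|\nu|/\mu}$. It follows that
$$-D\leq R(1-\Psi)\leq3R_0e^{6|\nu|/\mu}=C\gamma .$$

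\emph{Drift of $R$.} Let $\nu_1\neq0$. We have
$$|\dot R+\nu_1|\leq|\nu|\,|1-e^{i\sigma}|=|\nu|\sqrt{2(\omega-D)/R}\leq\tfrac14|\nu_1|+C\gamma\,(\omega-D)/R .$$
Take an interval of length $\tau$ on which the bounds on $D$ hold, and let $\Delta$ denote increments over it. Then
$$\gamma\int(\omega-D)\,dt=\gamma\tau-\Delta R-\Delta D-\gamma\int D\,dt\leq C(1+\gamma)(1+\gamma\tau).$$
If $R\geq\bar R:=C_1(1+\gamma)$ on the interval, with $C_1$ large enough, we obtain
$$|\Delta R+\nu_1\tau|\leq\tfrac12|\nu_1|\tau+1 .$$
For $\nu_1>0$, it follows that $R$ cannot stay above $\bar R$ forever, and cannot rise from $\bar R$ to more than $\bar R+1$. A solution bounded on $\mathbb R$ cannot have stayed above $\bar R$ for its entire past either. This completes \eqref{eq:bounds}. For $\nu_1<0$, a solution starting with $\omega>0$, $D=0$ and $R=\bar R+2$ satisfies the bounds on $D$ from the start. It never comes down to $\bar R$, and $R\to\infty$.\hfill$\square$\\

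When the velocity is deflected towards the outside of the turn, condition (B) is also necessary.\\

\noindent\textbf{Proposition 2:} \emph{Let $\varphi\in(-\pi/2,0)$. All solutions are bounded if and only if {\rm(B)} holds. If {\rm(B)} fails, every solution starting in a certain open half-space is unbounded.}\\

\noindent\emph{Proof:} Sufficiency follows from Lemma 1. If (B) fails, then $\nu_2^2-4\alpha\gamma=|\nu|^2-(2\gamma+\nu_1)^2\geq0$. As $\nu_2<0$, the equation $\alpha\lambda^2+\nu_2\lambda+\gamma=0$ has a root $\lambda>0$. By \eqref{eq:car} and \eqref{eq:om}, the affine function
$$E=r_2+\gamma-\lambda\omega-A/\lambda+\gamma/\lambda^2\qquad\text{satisfies}\qquad \dot E=\lambda\omega E+(1+\lambda^2)\omega^2 .$$
Hence $E(t)\geq E(0)\exp(\lambda\int_0^t\omega)$. On a bounded solution, $\int_0^t\omega=t-(A(t)-A(0))/\gamma\to\infty$. So no solution with $E(0)>0$ is bounded.\hfill$\square$\\

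This obstruction depends only on $\varphi$ and $k_P|v|/k_I$, so scaling down both gains does not remove it. The half-space $E>0$ contains states with $\omega_I=0$.

\subsection{Misalignment towards the inside of the turn}

Introduce the errors $y=r-i\nu$, $z=A-1+\nu_2$ and $u=\omega-1=z-y_1$. They satisfy
\begin{equation}\label{eq:err}
\dot y=-i\omega y+\nu u,\qquad \dot z=-\gamma u,\qquad \dot u=-\alpha u-\omega y_2 .
\end{equation}
The target is the only solution with $u\equiv0$, since this forces in turn $y_2=0$, $y_1=0$ and $z=0$. On $\{\omega>0\}$ define
$$V=\tfrac12|y|^2+\frac{\nu_1}{2\gamma}z^2+\nu_2(\omega-1-\ln\omega).$$
The first term is the squared circle-center error used in \cite{SPL,ZLS}; the last is of the Lur'e--Postnikov type familiar from the Popov criterion. From \eqref{eq:err},
\begin{equation}\label{eq:dV}
\dot V=u(\nu_1y_1+\nu_2y_2)-\nu_1zu-\nu_2\frac u\omega(\alpha u+\omega y_2)=-\Big(\nu_1+\frac{\alpha\nu_2}{\omega}\Big)u^2 .
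\end{equation}

\noindent\textbf{Proposition 3:} \emph{Let $\varphi\in[0,\pi/2]$. For all $k_P,k_I>0$, the target is locally exponentially stable and attracts almost every solution, including all those with $\omega(0)\geq0$. Under {\rm(B)} it is globally asymptotically stable.}\\

\noindent\emph{Proof:} Here $\nu_1,\nu_2\geq0$ are not both zero and $\alpha>0$. So (H) is strict and the linearization is Hurwitz.

Suppose $\omega\geq0$ at some time. Afterwards $\omega>0$ and $V$ is non-increasing. This bounds $y$ and at least one of $z,\omega$, hence the whole state. By \eqref{eq:om}, $\omega$ then stays away from $0$. LaSalle's principle and \eqref{eq:dV} give convergence to the target. Under (B), Lemma 1 shows that this covers all solutions.

It remains to show that any bounded measurable set $S$ of initial states with $\omega<0$ for all $t\geq0$ is null. The following estimates are uniform on $S$. The state and $\int_0^t|\omega|$ are $O(1+t)$. By the Cauchy--Schwarz inequality, $\int_0^t|\omega|^{-1}\geq ct$ for $t\geq1$ and some $c>0$. Moreover $|\omega(t)|\geq c'/(1+t)$ for some $c'>0$, because otherwise \eqref{eq:om} would bring $\omega$ to zero within unit time. The divergence of \eqref{eq:car} is
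$$-(r_2+\gamma)=\tfrac d{dt}\ln|\omega|+\alpha/|\omega| .$$
So the Jacobian determinant of the flow grows at least exponentially on $S$. The image of $S$ has volume $O(t^3)$, hence $S$ is null.\hfill$\square$

\section{The steering-controlled vehicle, 2:\newline criteria for global stability}\label{sec:car2}

For $\varphi\in(-\pi/2,0)$, the derivative \eqref{eq:dV} is positive whenever the vehicle turns slowly, so another argument is needed. Assume (B) and $\nu_1>0$, and let $\mathcal A$ be the union of all orbits that are bounded on $\mathbb R$. By Lemma 1, this invariant set is bounded and lies in $\{\omega>0\}$. Its closure is also bounded and invariant, so $\mathcal A$ is compact.\\

\noindent\textbf{Lemma 2:} \emph{Assume {\rm(B)} and $\nu_1>0$. If $\mathcal A$ consists of the target alone, then the target is globally asymptotically stable.}\\

\noindent\emph{Proof:} Every solution is bounded and its limit set lies in $\mathcal A$, so it converges to the target. If the target were unstable, solutions starting ever closer to it would first reach some fixed sphere around it, at times tending to infinity. An accumulation point of these hitting points has a bounded backward orbit. It would be a second point of $\mathcal A$.\hfill$\square$

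\subsection{Dominant integral gain}

\noindent\textbf{Proposition 4:} \emph{Let $k_I\geq k_P|v|$. The target is globally asymptotically stable if and only if $|\varphi|\leq\pi/2$ and {\rm(H)} holds.}\\

The case of equality in (H), where the linearization has imaginary eigenvalues, is included. The proof uses the heading angle as time. The system is then competitive with respect to a circular cone, which reduces $\mathcal A$ to a planar flow; this type of reduction goes back to Hirsch \cite{Hirsch}, see also \cite{OS}. Periodic orbits are excluded by a sharp Sobolev inequality on the circle, see \cite{EHL}. We prove both facts in the form needed.\\

\noindent\emph{Proof:} We have seen that (H) is necessary, and it excludes $\varphi=\pi$ and $\varphi=-\pi/2$. For $\varphi\neq\pi$, the assumption $\gamma\geq|\nu|$ implies (B). Lemma 1 then excludes $|\varphi|>\pi/2$, and Proposition 3 settles $\varphi\in[0,\pi/2]$.

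Let now $\nu_1>0>\nu_2$. By Lemma 2 it suffices to show that (H) fails if $\mathcal A$ contains a point other than the target. On $\mathcal A$ we use $\theta=\int\omega\,dt$ as independent variable and write $'$ for $d/d\theta$. With $w=1/\omega-1$, equations \eqref{eq:err} become
\begin{equation}\label{eq:theta}
y'=-iy-\nu w,\qquad z'=\gamma w,\qquad u'=\alpha w-y_2 .
\end{equation}

\emph{Step 1: comparison of two solutions.} Let $\delta$ denote the difference between two distinct solutions of \eqref{eq:theta} in $\mathcal A$. Then $\delta w=-k\,\delta u$, where $k(\theta)$, the inverse of the product of the two turning rates, lies between two positive constants. Put $K(\theta)=\gamma+\re(\nu e^{i\theta})$, which is nonnegative because $\gamma\geq|\nu|$. For fixed $s$,
$$\frac d{d\theta}\Big[\delta z-\re\big(e^{i(\theta-s)}\delta y\big)\Big]=-K(\theta-s)\,k\,\delta u .$$
Integrating from $0$ to $s$ gives
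\begin{equation}\label{eq:volt}
\delta u(s)=f(s)-\int_0^sK(\theta-s)\,k(\theta)\,\delta u(\theta)\,d\theta,\qquad f(s)=\delta z(0)-\re\big(e^{-is}\delta y(0)\big).
\end{equation}
We deduce two properties.
\begin{itemize}
\item[(a)] \emph{At all times, $|\delta z|<|\delta y|$.} Otherwise, after shifting $\theta$ and possibly exchanging the solutions, $\delta z(0)\geq|\delta y(0)|$ and $\delta z(0)>0$. Then $f$ is nonnegative and periodic, with positive mean. For $s\leq0$, \eqref{eq:volt} is a Volterra equation with nonnegative kernel, so Picard iteration gives $\delta u\geq f$. Hence $\delta z(s)=\delta z(0)+\gamma\int_s^0k\,\delta u\to\infty$ as $s\to-\infty$, contradicting boundedness.
\item[(b)] \emph{On every closed interval of length $2\pi$, $\delta u$ takes both signs.} Indeed, if for instance $\delta u\geq0$ on $[0,2\pi]$, then \eqref{eq:volt} gives $f\geq0$ there. This means $\delta z(0)\geq|\delta y(0)|$, contradicting (a).
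\end{itemize}

\emph{Step 2: a periodic solution of period $T<4\pi$.} Compare the target with any other solution in $\mathcal A$. By (a), $|z|<|y|$. So $\zeta=y-z=-u+iy_2$ never vanishes, and continuous arguments of $\zeta$ and $y$ can be chosen to differ by less than $\pi/2$. At a zero of $u$, \eqref{eq:theta} gives $(\re\zeta)'=\im\zeta\neq0$. Thus the zeros of $u$ are simple, and $\arg\zeta$ decreases by exactly $\pi$ from each zero to the next. By (b), these zeros continue in both time directions and are less than $2\pi$ apart. In particular, $y$ winds around $0$ infinitely often in both time directions.

By (a), the projection $(y,z)\mapsto y$ is injective on $\mathcal A$, with Lipschitz inverse. So $w=W(y)$ on $\mathcal A$ for a Lipschitz function $W$, which we extend to $\mathbb C$. Solutions in $\mathcal A$ project to solutions of the planar system $y'=-iy-\nu W(y)$. This system crosses the ray $\Sigma=\{s\nu:s>0\}$ transversally and clockwise, since $\im(y'/\nu)=-s$ there.

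By the Jordan curve argument of Poincar\'e--Bendixson theory, the successive crossings of $\Sigma$ by our solution are monotone along $\Sigma$. In one time direction their moduli are non-decreasing, so they converge to a point $y_\infty\in\Sigma$ in the projection of $\mathcal A$. The solution through $y_\infty$ also winds around $0$ and returns to $\Sigma$. By continuity of the return map, it returns to $y_\infty$.

We obtain a non-constant periodic solution in $\mathcal A$. Over its period $T$, $\arg y$ decreases by $2\pi$, and hence so does $\arg\zeta$. Therefore $u$ has exactly two zeros per period, and $T<4\pi$.

\emph{Step 3: a lower bound on the frequency.} Let $\Omega=2\pi/T>1/2$ and $\kappa=\gamma/\alpha\in(0,1)$. Let $\langle\cdot\rangle$ be the mean with respect to $\theta$ over a period. Eliminating $y$ and $z$ from \eqref{eq:theta}, with $u=z-y_1$, gives
\begin{equation}\label{eq:third}
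u'''+u'=\alpha w''+\nu_2w'+\gamma w .
\end{equation}
In particular $\langle w\rangle=0$. Since $w$ is a function of $u$, we also have $\langle u'w\rangle=\langle uw'\rangle=0$.

Suppose that $\Omega^2\leq\kappa$. Then $\Omega<1<2\Omega$. Denoting by $w_j$ the Fourier coefficients of $w$, we get from \eqref{eq:third}
$$0=\langle u'w\rangle=2\alpha\sum_{j\geq1}\frac{\kappa-j^2\Omega^2}{1-j^2\Omega^2}\,|w_j|^2 .$$
The fraction is nonnegative for $j=1$ and positive for $j\geq2$. So $w$ is a trigonometric polynomial of degree at most one, and by \eqref{eq:third} so is $u$. As $(1+u)(1+w)=1$, both are constant, which contradicts (b). Therefore
\begin{equation}\label{eq:freq}
\Omega^2>\kappa .
\end{equation}

\emph{Step 4: two identities and an inequality.} From $uw=-u-w$ we have $\langle uw\rangle=-\langle u\rangle$. Multiply \eqref{eq:third} by $u$ and average, using $w'=-u'/\omega^2$. Also average \eqref{eq:dV}, which reads $V'=\nu_1uw-\alpha\nu_2w^2$. This gives
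\begin{equation}\label{eq:ids}
\big\langle(\omega'/\omega)^2\big\rangle=\kappa\langle u\rangle,\qquad \nu_1\langle u\rangle=-\alpha\nu_2\langle w^2\rangle .
\end{equation}

The period in the time $t$ is $\int_0^T(1+w)\,d\theta=T$. So $\psi=\omega^{-1/2}e^{i\Omega\theta/2}$, viewed as a function of $t$, satisfies $\psi(t+T)=-\psi(t)$. Its frequencies are odd multiples of $\Omega/2$, whence
$$\int_0^T|\dot\psi|^2\,dt\geq\frac{\Omega^2}4\int_0^T|\psi|^2\,dt .$$
Now $|\dot\psi|^2dt=\frac14\big((\omega'/\omega)^2+\Omega^2\big)d\theta$ and $|\psi|^2dt=(1+w)^2d\theta$. Since $\langle w\rangle=0$, the inequality becomes
\begin{equation}\label{eq:sob}
\big\langle(\omega'/\omega)^2\big\rangle\geq\Omega^2\langle w^2\rangle .
\end{equation}
The first identity of \eqref{eq:ids}, with \eqref{eq:freq} and \eqref{eq:sob}, gives $\langle u\rangle>\langle w^2\rangle>0$. The second identity then gives $\nu_1<-\alpha\nu_2$, so (H) fails.\hfill$\square$\\

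\noindent\emph{Remark:} For $k_I\geq k_P|v|$, the misalignments that are globally rejected thus form exactly the interval $[-\varphi^*,\pi/2]$, where $\varphi^*\in(0,\pi/2)$ solves
$$k_I\tan\varphi^*+k_P|v|\sin\varphi^*=\omega_0 .$$
If one only knows that $|v|\leq\bar v$ and $|\varphi|\leq\bar\varphi$, with $0<\bar\varphi<\pi/2$, then any tuning with $k_P\bar v\leq k_I\leq\frac12\omega_0\cot\bar\varphi$ is globally stabilizing.

\subsection{Small gains}

Small gains are the regime of the averaging approach proposed in \cite{ZLS} and pursued in \cite{ZLS19}. The next result identifies exactly which gain ratios work in this regime.\\

\noindent\textbf{Proposition 5:} \emph{Fix $\varphi\in(-\pi/2,0)$ and the ratio $k_P|v|/k_I$. If {\rm(B)} holds, there is $c>0$, depending only on these two numbers, such that the target is globally asymptotically stable whenever $k_I\leq c\,\omega_0$. If {\rm(B)} fails, it is not globally asymptotically stable for any $k_I$.}\\

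\noindent\emph{Proof:} The second statement follows from Proposition 2. Assume (B) and put $\omega_*=\alpha|\nu_2|/\nu_1\leq C\gamma$, with $C$ depending only on $\nu/\gamma$. At a point where $\omega$ attains its minimum over $\mathcal A$, invariance gives $\dot\omega=0$, that is $\alpha/\omega=r_2+\gamma$. Moreover
$$r_2^2\leq2R(R-r_1)=2R(\omega+R-A).$$
If this minimum is at most $\omega_*$, then \eqref{eq:bounds} yields
$$\cot|\varphi|=\alpha/\omega_*\leq r_2+\gamma\leq\gamma+\sqrt{C\gamma(1+\gamma)}$$
with a larger $C$. This is false for small $\gamma$. So $\omega>\omega_*$ on $\mathcal A$, and the bracket in \eqref{eq:dV} is positive there.

Along any orbit in $\mathcal A$, $V$ is then non-increasing, hence constant on each of the two limit sets. On these sets $u\equiv0$, so both equal the target. Thus $V$ is constant along the orbit, $u\equiv0$, and the orbit is the target. Lemma 2 applies.\hfill$\square$

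\section{Concluding remarks}\label{sec:end}

For a state-dependent bias, and under the damping condition \eqref{eq:standing}, the requirement of large gains in \cite{ZLS} is replaced by an exact threshold on the slope. The borderline value $L=L^*$ is not treated here.

For the vehicle, the ratio of the gains matters as well as their size. When $k_I\geq k_P|v|$ and $|\varphi|\leq\pi/2$, the linearization decides global stability. When the integral gain is too small relative to the proportional one, an outward misalignment can produce unbounded motion even though the target is locally stable.

The classification is not complete. For $\varphi\in(-\pi/2,0)$ and
$$k_P|v|\sin^2(\varphi/2)<k_I<k_P|v| ,$$
we have proved boundedness for all gains, but convergence only for small ones. We conjecture that (H) remains sufficient in this range. Our proof does not extend to it, because the kernel $K$ in \eqref{eq:volt} changes sign. We have also not determined whether the null set in Proposition 3 is nonempty when (B) fails, nor fully treated $|\varphi|>\pi/2$ in that case.

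\end{document}
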